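\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RP}{\mathcal{R}_P}
\newcommand{\RD}{\mathcal{R}_D}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\relu}[1]{|#1|_+}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
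\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Hull Initialization Makes the Training of\\ Deep ReLU Networks Universally Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steinwart proposed to initialize a ReLU network so that the edge of every neuron passes through a random convex combination of a few training samples, and asked whether this gives better starting points than zero biases. The latter are now known to make gradient descent inconsistent. We show that the proposed initialization, with a safeguard against nearly coinciding samples, makes the training of all layers of a deep network universally consistent. This holds for gradient descent, for mini-batch SGD, and for Adam with a growing averaging window. At fixed depth the width may tend to infinity at any speed, so both under- and over-parameterized networks are covered. For (S)GD the depth may grow sublogarithmically, and we show that consistency fails at depth $C\log n$.
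\end{abstract}

\section{Introduction}

The most basic guarantee one can ask of a learning method is universal consistency: for every distribution, the risk of the learned predictor should approach the smallest possible risk as the sample grows. For neural networks trained by a gradient method, this guarantee depends on the initialization, and the standard initialization does not provide it. The first goal of this paper is to prove that the data-dependent initialization of Steinwart \cite{St19} does. The second goal is to find the depth up to which this remains true.

Let us fix some notation. We write $\relu t:=\max\{0,t\}$, and $\nm\cdot$ denotes the Euclidean or the operator norm. A network with $L$ hidden layers of widths $m_1,\dots,m_L$ and input dimension $m_0:=d$ is given by
\[
H_0(x)=x,\qquad H_l(x)=\relu{W_lH_{l-1}(x)+b_l},\qquad g(x)=\ip{w}{H_L(x)}+b_{L+1}.
\]
The vector of all weights and biases is denoted by $\theta$. The loss $\ell$ is either the least squares loss $\ell(y,t)=(y-t)^2$ or, for labels $y=\pm1$, the logistic loss $\ell(y,t)=\log(1+e^{-yt})$. A distribution $P$ on $\R^d\times\R$ is \emph{bounded} if its support is compact. We write $\RP(f):=\int\ell(y,f(x))\,dP$ and $\RP^*:=\inf_f\RP(f)$. The data set $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn from $P^n$, and $\RD$ is its empirical risk. A method producing predictors $f_n$ is \emph{consistent} for $P$ if $\RP(f_n)\to\RP^*$ in probability, and \emph{universally consistent} if this holds for all bounded $P$.

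The usual initialization \cite{He15} uses random weights and zero biases, so all edges $\{h:\ip ah+b=0\}$ contain the origin. In \cite{St19} they are instead moved into the convex hull of the data. Question Q3 of that paper, whether this improves the starting point, is answered there by experiments. Later, Holzm\"uller and Steinwart \cite{HS22} proved that gradient descent from zero biases is not universally consistent for under-parameterized networks with one hidden layer. They left open whether practical variants of (stochastic) gradient descent are consistent in the under-parameterized regime once their assumptions are dropped.

The existing positive results do not settle this. The classical ones, see \cite{FL93} and \cite[Ch.~16]{GKKW02}, need a global minimizer of the empirical risk. Ji, Li, and Telgarsky \cite{JLT21} prove consistency of early-stopped gradient descent for one hidden layer with frozen output weights and a width polynomial in $n$. Drews and Kohler \cite{DK24} treat heavily over-parameterized sums of deep sigmoidal networks with a specially scaled initialization. Consistent interpolation has been obtained by changing the activation function \cite{HHLS23} and, for one hidden layer, by a localized initialization \cite{PBK25}. For deep ReLU networks, the closest results are those of Daniely \cite{Da17} and Cao and Gu \cite{CG19}, where one-pass SGD competes with a ball of a kernel or random feature class, and of Chen et al.\ \cite{CCZG21}, where polylogarithmic width suffices if the tangent features nearly separate the data. All of these gradient-based results use an initialization that is independent of the data, and none covers Adam, the optimizer used in \cite{St19}. We are thus led to the following questions:
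\begin{description}
\item[Q1.] Is training from the hull initialization universally consistent, and how must the width be related to the sample size?
\item[Q2.] How deep may the network be?
\end{description}

In Section \ref{sec:pos} we answer \textbf{Q1}: training is universally consistent, and no relation between width and sample size is needed. For (S)GD we also allow every depth of order $o(\log\min\{n,m_1\})$. In Section \ref{sec:neg} we show that $o(\log n)$ cannot be replaced by $O(\log n)$. All proofs are given in Section \ref{sec:proofs}, and some auxiliary facts are collected in the appendix.

\section{Networks of moderate depth}\label{sec:pos}

We allow the three weight distributions used in the experiments of \cite{St19}. A weight vector $a\in\R^k$ is drawn from $\mathcal N(0,\frac2kI)$ (\textbf{He}), or uniformly from the unit sphere (\textbf{sphere}), or uniformly from the unit sphere and then multiplied by an independent $\mathcal U[0,2]$ variable (\textbf{ball}). Moreover, $N$ is either equal to $5$ (\textbf{hull +5}) or uniform on $\{1,\dots,5\}$ (\textbf{hull -5}).

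\begin{definition}\label{def:init}
The \emph{hull initialization with guard} $\varsigma\in[0,1/2]$ draws $w$ and the rows of all $W_l$ independently from one of these distributions and sets $b_{L+1}:=0$. Then, for $l=1,\dots,L$ and independently for each neuron of layer $l$ with weight vector $a$, it proceeds as follows:
\begin{enumerate}
\item Draw $N$, and draw \emph{anchors} $\xi_1,\dots,\xi_N$ independently and uniformly from $x_1,\dots,x_n$. Repeat this step until $\diam\{\xi_1,\dots,\xi_N\}\ge\varsigma\diam\{x_1,\dots,x_n\}$.
\item Draw $\lambda$ uniformly from the probability simplex in $\R^N$, put $z:=\sum_k\lambda_kH_{l-1}(\xi_k)$, and set the bias to $-\ip az$.
\end{enumerate}
\end{definition}

For $\varsigma=0$ nothing is ever redrawn, and we obtain the method of \cite{St19}, with a uniform point of the hull understood as one with uniform convex weights. The guard may be an arbitrarily small positive constant.

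Training starts at the resulting $\theta_0$ and updates all parameters. In step $t=1,\dots,T$ we draw a fresh, uniformly distributed batch of $B\le n$ samples from $D$. Let $\gamma_t$ be the gradient of its empirical risk at $\theta_{t-1}$, computed by backpropagation with any fixed value in $[0,1]$ for the derivative of $\relu\cdot$ at $0$. For $\beta_1,\beta_2\in[0,1)$ we write $\omega^{(i)}_{t,s}:=(1-\beta_i)\beta_i^{t-s}/(1-\beta_i^t)$ and update
\begin{equation}\label{update}
\theta_t:=\theta_{t-1}-\eta\,Q_t\sum_{s=1}^t\omega^{(1)}_{t,s}\gamma_s .
\end{equation}
We speak of \emph{SGD} if $Q_t=I$. This includes momentum, and plain gradient descent is the case $B=n$, $\beta_1=0$. We speak of \emph{Adam} \cite{KB15} if, with coordinatewise operations,
\[
Q_t=\diag\bigl(\sqrt{v_t}+\e_0\bigr)^{-1},\qquad v_t:=\sum_{s=1}^t\omega^{(2)}_{t,s}\gamma_s^2 .
\]
The numbers $\beta_1$ and $\e_0>0$ are fixed, whereas $L,m_l,\eta,T,B,\beta_2$ may depend on $n$.

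Finally, the $T+1$ networks are clipped to $[-M,M]$, where $M=M_n\to\infty$, and one of them is returned according to one of two rules:
\begin{description}
\item[(V)] Minimize the empirical risk on an independent validation set of size $n$. Here we require $M^4\log(T+1)/n\to0$.
\item[(T)] Minimize $\RD$. Here we require $M^4Lp\log p/n\to0$, where $p$ is the number of parameters.
\end{description}
In the trivial case $x_1=\dots=x_n$ we return the best constant in $[-M,M]$ instead.

To state the result, we call a sequence $(a_n)$ \emph{negligible} if $C^{L}a_n\to0$ for every $C>0$. For bounded depth this just means $a_n\to0$. In general it means $L=o(\log(1/|a_n|))$ and $a_n\to0$.

\begin{theorem}\label{thm:main}
Write $m:=m_1$ and assume the following:
\begin{enumerate}
\item There is a constant $\kappa$ with $\kappa^{-1}\le m_{l+1}/m_l\le\kappa$ for $1\le l<L$.
\item The sequences $1/n$, $1/m$, $\eta m$, and $1/(\eta mT)$ are negligible.
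\item We use SGD with arbitrary $B$, or we use Adam with bounded $L$ and $(1-\beta_2)/B\to0$.
\end{enumerate}
Then, for every guard $\varsigma>0$, both losses, and both selection rules, training from the hull initialization is universally consistent.
\end{theorem}

The guard is only needed for distributions with atoms or, at growing depth, with extremely tight clusters.

\begin{theorem}\label{thm:plain}
Under the assumptions of Theorem \ref{thm:main}, the method with $\varsigma=0$ is consistent for every bounded $P$ satisfying one of the following conditions:
\begin{enumerate}
\item The marginal $P_X$ has no atoms, and $L$ is bounded.
\item There are $C,\alpha>0$ with $P_X\otimes P_X(\nm{x-x'}\le t)\le Ct^\alpha$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{example}[Arbitrary widths]
Fix $L$ and let $m\to\infty$ at any speed, for example like $\log\log n$ or like $e^n$. The widths may be constant or, as in most architectures of \cite{St19}, halve from layer to layer. Then SGD with $B=128$, $\eta=1/(m\log n)$, $T=n$, $M=\log n$, and rule (V) is universally consistent. So is Adam with the same choices and $\beta_2=1-1/\log n$.
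\end{example}

\begin{example}[The setting of the inconsistency theorem]
Let $L=1$ and $m\to\infty$ with $m\le n^{1-\e}$, and use \textbf{He} weights, the least squares loss, and gradient descent with $\eta=o(1/m)$. This is the kind of setting in which \cite{HS22} find distributions for which no iterate is good if the biases start at zero. With the initial biases of Definition \ref{def:init} and $\varsigma>0$, the method becomes universally consistent as soon as $\eta mT\to\infty$. Rule (T) applies with $M=\log n$, so no validation set, no penalty, and no upper bound on $T$ is needed.
\end{example}

\begin{remark}[On the proof]
As in the literature on the neural tangent kernel \cite{JGH18,ALS19,CG19}, we compare the network with its linearization, and we borrow the counting of neurons that change their state. Three things are different. First, all estimates are averaged over the samples, and no eigenvalue of a Gram matrix appears. This is why $m$ and $n$ are unrelated. Second, the features depend on the training set, so we replace symmetrization by a coupling of $D$ with $P$. Third, the metric of Adam changes in time, so we do not track the distance to a good parameter. Instead, we show that the squared gradient at time $s$ is at least of order $1/s$ as long as the risk is not nearly optimal, and $1/s$ is not integrable.
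\end{remark}

\begin{remark}[Limitations]
The theorems give no learning rates, and the good iterate we exhibit lies close to $\theta_0$. Adam with both $B$ and $\beta_2$ fixed is not covered. It can fail even on convex problems \cite{RKK18}, and growing batches are a known remedy \cite{ZRSKK18}.
\end{remark}

\section{Networks of large depth}\label{sec:neg}

Let us turn to \textbf{Q2}. With a positive guard, the edge of every neuron almost surely separates two of its anchors, provided that the previous layer distinguishes them. In the terminology of \cite{St19} the neurons are then fully active, and one may hope that the depth is irrelevant. The next theorem shows that it is not.

\begin{theorem}\label{thm:deep}
There are constants $d_0$ and $C_0$ with the following property. Let $d\ge d_0$, and let $P$ be bounded with $P_X$ uniform on the unit sphere of $\R^d$. Use \textbf{He} weights, \textbf{hull +5} with a guard $\varsigma>0$, equal widths $m$, the least squares loss, and plain gradient descent with $\eta\le1/m$. If $L\ge C_0\log n$, then there are numbers $m^*(n)$ such that for $m\ge m^*(n)$ the iterates $g_0,g_1,\dots$ satisfy
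\[
\E\,\sup_{t\ge0}\int\min\{1,|g_t|\}\,dP_X\to0\qquad\text{as }n\to\infty.
\]
In particular, unless the regression function of $P$ vanishes, no selection rule is consistent for $P$.
\end{theorem}

Such a network drives its training error to zero, but it does not even learn a nonzero constant. The reason is that each layer shrinks the diameter of the data by a fixed factor. Eventually every pair of inputs is thus being contracted, and a pair is only contracted if it is separated by a corresponding fraction of the edges. Hence the gradients at different inputs become orthogonal.

Similar effects are known for the chaotic phase of networks with data-independent initialization \cite{PLRSG16,RBU23} and for batch normalization \cite{YPRSS19}. The effect of data-dependent centering of ReLU layers was studied in \cite{LS19}. In our case the angle between two inputs obeys no closed recursion, since the anchors couple it to all other samples, and we have to control the whole matrix of distances.

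\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:pos}}

Let $X$ be the support of $P_X$. We may assume that $X$ is not a single point. Constants $C,c>0$ may change from line to line. They may depend on $P,\kappa,\varsigma,\beta_1,\e_0$, but not on $n$. All hidden widths lie between $C^{-L}m$ and $C^Lm$. A random sequence $Z_n$ is \emph{negligible} if $C^LZ_n\to0$ in probability for every $C$. It is \emph{moderate} if for every $\e>0$ there is a $C$ with $\Prob(|Z_n|>C^L)\le\e$ for large $n$. Positive powers of negligible sequences, and their products with moderate ones, are negligible.

We write $p_l(x):=W_lH_{l-1}(x)+b_l$, and $\Sigma_l(x)$ for the diagonal matrix of the derivatives of $\relu\cdot$ at $p_l(x)$. Backpropagation computes
\[
\zeta_L=w,\qquad\delta_l=\Sigma_l\zeta_l,\qquad\zeta_{l-1}=W_l^\top\delta_l,
\]
and the gradient of $g(x)$ consists of the blocks $\delta_lH_{l-1}^\top$, $\delta_l$, $H_L$, and $1$. Unless stated otherwise, these symbols refer to $\theta_0$. We use the coordinates $\vt:=\sqrt m\,(\theta-\theta_0)$, write $g_\vt$ for the corresponding network, $\Phi_\vt(x)$ for $m^{-1/2}$ times its gradient with respect to $\theta$, and $\Phi:=\Phi_0$. Along a segment of parameters all $p_l(x)$ are piecewise polynomial, and the value assigned to the derivative of $\relu\cdot$ at $0$ is irrelevant on pieces where a coordinate vanishes identically. Hence
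\begin{equation}\label{chain}
g_{\vt'}(x)-g_\vt(x)=\int_0^1\ip{\Phi_{\vt+s(\vt'-\vt)}(x)}{\vt'-\vt}\,ds .
\end{equation}
Replacing $a$ by $-a$ in Definition \ref{def:init} changes the sign of the neuron's pre-activation and preserves its distribution. We will combine this with the identity
\begin{equation}\label{flip}
\bigl|\relu s-\relu{s'}\bigr|+\bigl|\relu{-s}-\relu{-s'}\bigr|=|s-s'| .
\end{equation}
Note also that the neurons of a layer are i.i.d.\ given $D$ and the previous layers.

\begin{lemma}\label{lem:init}
Fix $D$, let $x,x'\in X$, and put $\bar p_{l,i}:=\sup_X|p_{l,i}|$. Let $\pi_D(x,t)$ be the probability that all anchors of a neuron lie within distance $t$ of $x$. Then the following statements hold:
\begin{enumerate}
\item There is an event $\cE$ of probability at least $1-C^L/m$, independent of $w$, on which $\nm{W_1}\le C\sqrt m$, $\nm{W_l}\le C$ for $l\ge2$, and $\sum_i\exp(\bar p_{l,i}^2/C^L)\le3m_l$ for all $l$. On $\cE$, each $H_l$ is bounded by $C^L\sqrt m$ and $C^L\sqrt m$-Lipschitz on $X$, and $\sum_i\bar p_{l,i}^4\le C^Lm$.
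\item $\E g_0(x)^2\le C$, $\E(g_0(x)-g_0(x'))^2\le C\nm{x-x'}^2$, and $\E\,\eins_\cE\sup_X|g_0|\le C^L$.
\item With probability at least $1-C^L/m$ we have $\nm{H_l(x)-H_l(x')}\ge c^L\sqrt{m_l}\,\nm{x-x'}$ for all $l$.
\item $\Prob(|p_{l,i}(x)|\le\tau)\le\pi_D(x,\tau^{1/4})+C^L(\tau^{1/4}+1/m)$ for all $l,i$ and $\tau\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:init}}
\emph{i).} The norm bounds follow from Lemma \ref{lem:weights}. If they hold up to layer $l-1$, then $H_{l-1}$ is $C^L\sqrt{m_{l-1}}$-Lipschitz. Since $z$ lies in the convex hull of $H_{l-1}(X)$, the same lemma shows that the $\bar p_{l,i}$ are conditionally sub-Gaussian with norm at most $C^L$. Chebyshev's inequality then gives the exponential bound, and the remaining claims follow from it.

\emph{ii).} By \eqref{flip} and $\E\nm a^2\le2$, the quantity $\E\nm{H_l(x)-H_l(x')}^2/m_l$ is non-increasing in $l$, and hence at most $\nm{x-x'}^2/d$. Convexity then gives $\E\nm{H_L(x)}^2/m_L\le\E\nm{H_{L-1}(x)-z}^2/m_{L-1}\le(\diam X)^2/d$. Integrating over $w$ yields the first two bounds. The third follows from \emph{i)} and Lemma \ref{lem:weights}.

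\emph{iii).} Let $u:=H_{l-1}(x)-H_{l-1}(x')$. By Lemma \ref{lem:weights} and \eqref{flip}, the outputs of a neuron at $x$ and $x'$ differ by at least $c\nm u/\sqrt{m_{l-1}}$ with probability at least $1/4$. With probability at least $1-C/m_l$ this happens for at least $m_l/8$ neurons. Now iterate over $l$.

\emph{iv).} Let $k:=m_{l-1}$. The anchors of the neuron are independent of the previous layers. By \emph{iii)}, we thus have $\max_j\nm{H_{l-1}(x)-H_{l-1}(\xi_j)}\ge c^L\tau^{1/4}\sqrt k$ outside an event of probability $\pi_D(x,\tau^{1/4})+C^L/m$. By Lemma \ref{lem:simplex} we then have $\nm{H_{l-1}(x)-z}\ge\sqrt{\tau k}$, except with probability $C^L\tau^{1/4}$. In this case Lemma \ref{lem:weights} bounds the probability of $|p_{l,i}(x)|\le\tau$ by $C\tau^{1/4}$.
\end{proofof}

In the following, $\cE':=\cE\cap\{\nm w\le3\}$, so that $\Prob(\cE')\ge1-C^L/m$. The next lemma controls changes of the parameters and of the input at the same time.

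\begin{lemma}\label{lem:stable}
Fix $D$, $x,x'\in X$, $R\le\sqrt m$, and $\tau\in(0,1]$. Put $\rho:=R/\sqrt m+\nm{x-x'}$ and
\[
\Delta_R(x,x'):=\sup_{\nm\vt\le R}\nm{\Phi_\vt(x')-\Phi(x)} .
\]
Then $\nm{\Phi_\vt(x')}\le C^L$ on $\cE'$ for all $\nm\vt\le R$, and
\[
\E\,\eins_{\cE'}\Delta_R(x,x')^2\le C^L\Bigl(\rho/\tau+\bigl(\pi_D(x,\tau^{1/4})+\tau^{1/4}+1/m\bigr)^{1/2}\Bigr).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:stable}}
We work on $\cE'$ and mark quantities computed at $(\vt,x')$ by a prime. All parameter blocks change by at most $R/\sqrt m\le1$. The identity
\[
p_l'-p_l=W_l'(H'_{l-1}-H_{l-1})+(W_l'-W_l)H_{l-1}+b_l'-b_l
\]
gives $\nm{H_l'-H_l}\le\nm{p_l'-p_l}\le C^L\sqrt m\,\rho$ by induction. Moreover $\nm{\delta_l'}\le C^L$, which proves the first claim.

Let $I_l$ be the set of indices at which $\Sigma_l'$ and $\Sigma_l$ differ. From $\delta_l'-\delta_l=\Sigma_l'(\zeta_l'-\zeta_l)+(\Sigma_l'-\Sigma_l)\zeta_l$ and backward induction we obtain
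\[
\nm{\Phi_\vt(x')-\Phi(x)}^2\le C^L\Bigl(\rho^2+\sum_l\nm{\zeta_l\eins_{I_l}}^2\Bigr)\le C^L\Bigl(\rho^2+\sum_l|I_l|^{1/2}\nm{\zeta_l}_4^2\Bigr).
\]
If $i\in I_l$, then $|p_{l,i}|\le|p'_{l,i}-p_{l,i}|$. Hence $|I_l|\le\#\{i:|p_{l,i}|\le\tau\}+C^Lm\rho^2/\tau^2$, and this bound does not depend on $\vt$. Finally, $\zeta_l$ is the image of $w$ under a matrix that is independent of $w$ and has norm at most $C^L$ on $\cE$. Since $\sqrt{m_L}\,w$ is sub-Gaussian, we get
\begin{equation}\label{four}
\E\,\eins_\cE\nm{\zeta_l(x)}_4^4\le C^L/m .
\end{equation}
The assertion now follows from the Cauchy--Schwarz inequality and part \emph{iv)} of Lemma \ref{lem:init}.
\end{proofof}

We now introduce the empirical risk of the linearized network,
\[
F(\vt):=\RD\bigl(g_0+\ip{\Phi(\cdot)}\vt\bigr).
\]
It is convex and non-negative, and on $\cE'$ its gradient is $C^L$-Lipschitz.

\begin{corollary}\label{cor:lin}
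In the situation of Theorem \ref{thm:main} or Theorem \ref{thm:plain}, let $R$ be deterministic and moderate. Then the following quantities are negligible:
\[
\frac1n\sum_{j=1}^n\Delta_R(x_j,x_j),\qquad\sup_{\nm\vt\le R}|\RD(g_\vt)-F(\vt)|,\qquad\sup_{\nm\vt\le R}|\RP(g_\vt)-F(\vt)| .
\]
\end{corollary}

\begin{proofof}{Corollary \ref{cor:lin}}
Partitioning the support of $P$ into cubes of side $n^{-1/(d+3)}$ yields a coupling $\mu$ of the empirical measure of $D$ with $P$ that depends only on $D$ and satisfies
\[
\E\int\bigl(\nm{x-x'}+|y-y'|\bigr)\,d\mu\le Cn^{-1/(d+3)} .
\]
The number $\tau:=(R/\sqrt m+n^{-1/(d+3)})^{1/2}$ is negligible, and so is $\frac1n\sum_j\pi_D(x_j,\tau^{1/4})$. Indeed, for $\varsigma>0$ this average vanishes once $2\tau^{1/4}<\varsigma\diam\{x_1,\dots,x_n\}$. For $\varsigma=0$ its expectation is at most $1/n+P_X\otimes P_X(\nm{x-x'}\le\tau^{1/4})$, which is negligible under either condition of Theorem \ref{thm:plain}. By Lemma \ref{lem:stable}, both $\frac1n\sum_j\Delta_R(x_j,x_j)$ and $\int\Delta_R(x,x')\,d\mu$ are negligible.

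For $\nm\vt\le R$, Equation \eqref{chain} gives
\[
\bigl|g_\vt(x')-g_0(x)-\ip{\Phi(x)}\vt\bigr|\le|g_0(x')-g_0(x)|+R\,\Delta_R(x,x') .
\]
All predictions involved are uniformly bounded by a moderate number, and on this range $\ell$ is Lipschitz in $(y,t)$ with a moderate constant. We now average over $x=x'=x_j$ for the second quantity, and we integrate with respect to $\mu$ and use part \emph{ii)} of Lemma \ref{lem:init} for the third.
\end{proofof}

Our next goal is to find a good parameter close to $\theta_0$.

\begin{lemma}\label{lem:comp}
For every $\e>0$ there is a $C_\e\ge1$ such that, for large $n$ and with probability at least $1-\e$, some $\vt^*$ satisfies $\nm{\vt^*}\le C_\e^L$ and $F(\vt^*)\le\RP^*+\e$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:comp}}
The risk is continuous on $L_2(P_X)$, and its infimum over this space is $\RP^*$. By Lemma \ref{lem:dense} we can thus fix a function $f=f_\psi$ of the form \eqref{fpsi} with $\RP(f)\le\RP^*+\e/2$. We write $f_1\approx f_2$ if $\frac1n\sum_j(f_1(x_j)-f_2(x_j))^2\to0$ in probability. Conditional moments below are taken given $D$ and the previous layers, on the event that these layers satisfy the bounds defining $\cE$.

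\emph{The first layer.} Anchors in the set $\Omega$ of Lemma \ref{lem:dense} are never rejected. Let $\chi$ be the acceptance probability in Definition \ref{def:init}. Define $u_1\in\R^{m_1}$ by giving a neuron the coefficient $\chi\,\psi(a,\lambda,\xi)/(m\,\Prob(N=5))$ if it has five anchors, and $0$ otherwise. Then $\nm{u_1}\le C/\sqrt m$, and $\ip{u_1}{H_1(x)}$ has variance at most $C/m$. Its mean is \eqref{fpsi} with $P_X$ replaced by the empirical measure. This is a V-statistic with a bounded kernel, so it converges to $f(x)$. The convergence is uniform on $X$ since these means have a common Lipschitz constant. Hence $\ip{u_1}{H_1}\approx f$.

\emph{The other layers.} Let $\varrho:=\E\nm a^2$. For $a\in\R^k$, symmetry gives
\begin{equation}\label{pass}
\E\,\ip au\,\relu{\ip a{u'}}=\frac{\varrho}{2k}\ip u{u'},\qquad u,u'\in\R^k .
\end{equation}
For $l\ge2$ we put $u_l:=\frac{2m_{l-1}}{\varrho m_l}W_lu_{l-1}$, so that $\nm{u_l}\le C^l/\sqrt m$ on $\cE$. Let $\bar z_l$ be the conditional mean of the points $z$ used in layer $l$. By \eqref{pass}, $\ip{u_l}{H_l(x)}$ has conditional mean $\ip{u_{l-1}}{H_{l-1}(x)-\bar z_l}$. It is a sum of $m_l$ independent terms with second moments at most $C^L/m^2$, so its variance is at most $C^L/m$. Summing the errors over $l$ gives $\ip{u_L}{H_L}\approx f-k_0$ with the moderate number $k_0:=\sum_{l\ge2}\ip{u_{l-1}}{\bar z_l}$.

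\emph{The constant.} If $L=1$, then $k_0=0$ and we put $u^\circ:=0$. Otherwise, let $V$ be the conditional expectation of $\nm{z-\bar z_L}^2$ in layer $L$. With probability tending to one, the anchors lie in $\Omega$ with conditional probability at least $c$. Part \emph{iii)} of Lemma \ref{lem:init}, Markov's inequality, and Lemma \ref{lem:simplex} then give $V\ge c^Lm_{L-1}$ with probability tending to one. Give the $i$-th neuron of layer $L$ the coefficient
\[
u^\circ_i:=\frac{2m_{L-1}}{\varrho\,m_LV}\ip{a_i}{\bar z_L-z_i} .
\]
Since $\E\ip{\bar z_L-z}{h-z}=V$ for every $h$, Equation \eqref{pass} shows that $\ip{u^\circ}{H_L(x)}$ has conditional mean $1$. Its variance and $\E\nm{u^\circ}^2$ are at most $C^L/m$. Consequently $\ip{u_L+k_0u^\circ}{H_L}\approx f$.

\emph{The initial function.} Given $\e'\in(0,1)$, take an $\e'C^{-L}$-net of $X$ with at most $(C^L/\e')^d$ points, and let $\Pi$ be the orthogonal projection onto the span of their images under $H_L$. Integrating over $w$, we find on $\cE$ that $\E\ip{w-\Pi w}{H_L(x)}^2\le\e'^2$ for all $x\in X$, and that $\sqrt m\,\nm{\Pi w}$ is moderate.

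Let $\vt^*$ have the entries $\sqrt m\,(u_L+k_0u^\circ-\Pi w)$ at the output weights and $0$ elsewhere. Its norm is moderate, and $g_0+\ip\Phi{\vt^*}\approx f+\ip{w-\Pi w}{H_L}$. Since $\RD(f)\to\RP(f)$, the assertion follows for small $\e'$.
\end{proofof}

\begin{proposition}\label{prop:iterate}
In the situation of Theorem \ref{thm:main} or Theorem \ref{thm:plain}, let $\e>0$. With probability at least $1-2\e-o(1)$, some iterate $g$ satisfies $\max\{\RD(g),\RP(g)\}\le\RP^*+3\e$.
\end{proposition}

\begin{proofof}{Proposition \ref{prop:iterate}}
We put $h:=\eta m$ and $U:=C_\e^L$, and for SGD we set $\e_0:=1$. In both cases $0\le Q_t\le\e_0^{-1}I$. By part \emph{ii)} of Lemma \ref{lem:init} there is a constant $A$ with $\Prob(F(0)>A)\le\e/2$. For a large constant $\Gamma_0$, chosen below, let
\[
\Gamma:=\Gamma_0U^2,\qquad R:=\sqrt{\Gamma(A+1)/\e_0}+2,\qquad\bar t:=\lfloor\Gamma/h\rfloor .
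\]
Then $\Gamma$ and $R$ are moderate, and $\bar t\le T$ for large $n$.

We condition on $D$ and $\theta_0$. With probability at least $1-2\e-o(1)$, the event $\cE'$ and the conclusion of Lemma \ref{lem:comp} hold, we have $F(0)\le A$, the quantities of Corollary \ref{cor:lin} are bounded by a deterministic negligible sequence, and $\sup_X|g_0|$ and $\frac mn\sum_{j,l}\nm{\zeta_l(x_j)}_4^4$ are bounded by a deterministic moderate one. We assume all of this. We stop the process after the first step that leaves the ball $\nm\vt\le R$, and set all later gradients and noise terms to zero.

Write $G_s:=\gamma_s/\sqrt m$ and $\nabla_s:=\nabla F(\vt_{s-1})$. Then \eqref{update} reads
\begin{equation}\label{Et}
\vt_t=-h\sum_{r\le t}Q_r\nabla_r-E_t,\qquad E_t:=h\sum_{r\le t}Q_r\sum_{s\le r}\omega^{(1)}_{r,s}(G_s-\nabla_r) .
\end{equation}

\emph{Step 1: $\max_{t\le\bar t}\nm{E_t}$ is negligible.} The vectors $G_s$ and $\nabla_s$ have a moderate bound, and hence so has $\nm{\nabla_{s+1}-\nabla_s}/h$. By \eqref{chain} and Corollary \ref{cor:lin}, the conditional mean of $G_s$ given the past differs from $\nabla_s$ by a uniformly negligible vector. Let $Z_s$ be $G_s$ minus this mean, so that $B\,\E\nm{Z_s}^2$ is moderate. Since $\omega^{(1)}_{s+k,s}\le\beta_1^k$ and $h$ is negligible, it remains to bound
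\[
\sum_{k\ge0}\;\max_{t\le\bar t-k}\,\Bigl\Vert h\sum_{s\le t}\omega^{(1)}_{s+k,s}Q_{s+k}Z_s\Bigr\Vert .
\]
If $Q_{s+k}$ is replaced by $Q_{s-1}$, where $v_0:=0$, the inner sum is a martingale. By Doob's inequality the expected maximum is then at most $\beta_1^k\sqrt{h\Gamma}$ times a moderate number. This settles the case of SGD.

For Adam the depth is bounded, so moderate bounds are constants. We write $O(\cdot)$ for bounds that may depend on $\Gamma_0$. Split $\Phi=(\Phi^w,\Phi^\circ)$ into the block $H_L/\sqrt m$ and the rest. The fourth moment bounds on $\zeta_l$ and $\bar p_l$ give
\begin{equation}\label{flat}
\frac1n\sum_j\nm{\Phi^w(x_j)}_4^4\le C/m,\qquad\frac1n\sum_j\nm{\Phi^\circ(x_j)}_4^4=O(m^{-2}) .
\end{equation}
We have $v_s=(1-\alpha_s)v_{s-1}+\alpha_s\gamma_s^2$, where $\alpha_s:=\omega^{(2)}_{s,s}\le1-\beta_2+1/s$ is non-increasing in $s$. Since $\nm{\gamma_s}^2=O(m)$, this yields $\nm{v_{s+k}-v_{s-1}}_1=O((k+1)\alpha_sm)$. The diagonal $q$ of $Q_{s+k}-Q_{s-1}$ is bounded by $1/\e_0$ and satisfies $\nm q^2\le\e_0^{-4}\nm{v_{s+k}-v_{s-1}}_1$. Hence $\nm q_4^4=O((k+1)\alpha_sm)$, whatever the batches are.

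Now $Z_s$ is a difference of two averages of bounded multiples of vectors $\Phi_{\vt}(x_j)$. We replace these by $\Phi(x_j)$ using Corollary \ref{cor:lin}, and apply $\nm{\diag(q)\Phi}\le\nm q_4\nm\Phi_4$ and \eqref{flat}. Together with the variance bound on $Z_s$ this gives
\[
\E\nm{(Q_{s+k}-Q_{s-1})Z_s}\le O(k+1)\min\{\alpha_s^{1/4},B^{-1/2}\}+o(1)\le O(k+1)(\alpha_s/B)^{1/6}+o(1) .
\]
Since $(1-\beta_2)/B\to0$ and $h\to0$, we have $h\sum_{s\le\bar t}(\alpha_s/B)^{1/6}\to0$. This completes Step 1.

\emph{Step 2: dissipation.} As $\nabla F$ is $C^L$-Lipschitz, we have, up to a negligible error,
\[
F(\vt_t)\le F(0)-h\sum_{r\le t}\ip{\nabla_r}{Q_r\nabla_r}-\sum_{r\le t}\ip{\nabla_r}{E_r-E_{r-1}} .
\]
The sequence $(\nabla_r)$ has moderate total variation, so the last sum is negligible by summation by parts. With probability tending to one we therefore have, for all $t\le\bar t$ up to the stopping time,
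\begin{equation}\label{diss}
F(\vt_t)+h\sum_{r\le t}\ip{\nabla_r}{Q_r\nabla_r}\le A+1,\qquad\nm{\vt_t}\le\sqrt{th(A+1)/\e_0}+1 .
\end{equation}
Here the second bound follows from the first, \eqref{Et}, and the Cauchy--Schwarz inequality. In particular, the process is not stopped.

\emph{Step 3: conclusion for SGD.} Suppose that $F(\vt_{r-1})>F(\vt^*)+\e$ for all $r\le\bar t$. Convexity gives $\e\le\nm{\nabla_r}(\nm{\vt_{r-1}}+U)$, and hence by \eqref{diss}
\begin{equation}\label{harm}
\nm{\nabla_r}^2\ge\frac{c_1}{rh+U^2},\qquad\text{while}\qquad\sum_{r\le\bar t}\frac h{rh+U^2}\ge\log(\Gamma_0/2) .
\end{equation}
The constant $c_1>0$ depends only on $\e,\e_0,A$. For SGD and large $\Gamma_0$ this contradicts \eqref{diss}.

\emph{Step 4: conclusion for Adam.} Let $K:=(\log\Gamma_0)^{2/3}$, and let $J_r$ be the set of coordinates at which $v_r$ exceeds $K^2$. We claim that, for all but $o(1/h)$ of the indices $r\le\bar t$,
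\begin{equation}\label{tail}
\nm{\nabla_r\eins_{J_r}}^2\le C_2e^{-c_2K^2}+o(1),
\end{equation}
with $C_2,c_2>0$ independent of $\Gamma_0$.

Both losses satisfy $(\partial_t\ell)^2\le4\ell$. By \eqref{diss}, the left-hand side of \eqref{tail} is thus at most $\frac{4(A+1)}n\sum_j\nm{\Phi(x_j)\eins_{J_r}}^2$. Since $|J_r|\le\nm{v_r}_1/K^2=O(m)$, the part $\Phi^\circ$ contributes $o(1)$ by \eqref{flat}.

For the output weights, let $\Lambda_s$ be the mean of $(\partial_t\ell)^2$ over the $s$-th batch, and let $\hat\Lambda_r:=\sum_s\omega^{(2)}_{r,s}\Lambda_s$. By \eqref{diss} and Corollary \ref{cor:lin}, the conditional means of the $\Lambda_s$ are at most $4A+8$. The weighted sum of the centered $\Lambda_s$ has variance $O(\alpha_r/B)$. With probability tending to one we therefore have $\hat\Lambda_r\le4A+9$ for all but $o(1/h)$ indices $r$.

Within the ball, $H_L(x)$ changes by $O(1)$ in norm. By Minkowski's inequality, the coordinate of $\sqrt{v_r}$ belonging to $w_i$ is thus at most $\bar p_{L,i}\hat\Lambda_r^{1/2}+e_i$ for a vector $e$ of norm $O(1)$. By the exponential bound in Lemma \ref{lem:init}, the set $J_r$ then contains at most $3m_Le^{-2c_2K^2}+O(1)$ output weights. The Cauchy--Schwarz inequality and \eqref{flat} now give \eqref{tail}.

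For large $\Gamma_0$ we have $C_2e^{-c_2K^2}<c_1/(4(\Gamma+U^2))$. Since $\ip{\nabla_r}{Q_r\nabla_r}\ge(\nm{\nabla_r}^2-\nm{\nabla_r\eins_{J_r}}^2)/(K+\e_0)$, the estimates \eqref{harm} and \eqref{tail} yield
\[
h\sum_{r\le\bar t}\ip{\nabla_r}{Q_r\nabla_r}\ge\frac{c_1\log(\Gamma_0/2)}{2(K+\e_0)}-o(1) .
\]
For large $\Gamma_0$ this again contradicts \eqref{diss}.

In both cases, some iterate in the ball satisfies $F(\vt_t)\le\RP^*+2\e$, and Corollary \ref{cor:lin} gives the assertion.
\end{proofof}

\begin{proofof}{Theorems \ref{thm:main} and \ref{thm:plain}}
For large $n$, clipping increases the loss by at most $e^{-M}$, and clipped losses are bounded by $CM^2$. Under (V), Hoeffding's inequality and a union bound show that the validation risks of all clipped iterates converge uniformly to their true risks. Under (T), the class of all clipped networks has pseudo-dimension $O(Lp\log p)$ by \cite{BHLM19}. The standard chaining bound for such classes gives $\E\sup|\RD-\RP|\le CM^2\sqrt{Lp\log p/n}\to0$. In both cases, the selected predictor is within $o(1)$ of the best clipped iterate in probability. Since $\e$ in Proposition \ref{prop:iterate} is arbitrary, consistency follows.
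\end{proofof}

\subsection{Proofs for Section \ref{sec:neg}}

We first fix $L$, a data set $D$, and a test point $x_0$ such that $x_0,\dots,x_n$ are distinct. In this subsection, $x$ and $x'$ range over these points. Let $\varphi_0(x):=x/\sqrt d$. Given $\varphi_{l-1}$, we draw anchors and weights $\lambda$ as in Definition \ref{def:init}, put $z:=\sum_k\lambda_k\varphi_{l-1}(\xi_k)$, and draw a standard normal vector $Z$ in the span of the $\varphi_{l-1}(x_j)$. We then view
\[
\varphi_l(x):=\sqrt2\,\relu{\ip Z{\varphi_{l-1}(x)-z}}
\]
as an element of the $L_2$-space of this random experiment. Let $\alpha$ be the angle between $\varphi_{l-1}(x)-z$ and $\varphi_{l-1}(x')-z$, and let $A$ and $A'$ be their squared norms. We define
\[
K_l(x,x'):=\ip{\varphi_l(x)}{\varphi_l(x')},\qquad S_l(x,x'):=\nm{\varphi_l(x)-\varphi_l(x')}^2,\qquad G_l(x,x'):=1-\E\alpha/\pi .
\]
The arc-cosine formula \cite{CS09} gives
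\begin{equation}\label{rec}
S_l=\E\,\Psi(A,A',S_{l-1}),\qquad\Psi(A,A',S):=S-\frac2\pi\sqrt{AA'}\,(\sin\alpha-\alpha\cos\alpha),
\end{equation}
where $\alpha$ is determined by $S=A+A'-2\sqrt{AA'}\cos\alpha$. By \eqref{flip} we have $S/2\le\Psi\le S$. Hence all $\varphi_l$ are injective, and by Lemma \ref{lem:simplex} we have $A>0$ almost surely. In particular, $G_l(x,x)=1$.

Moreover, $\sin\alpha-\alpha\cos\alpha\le\alpha^3/3$ and $S\ge4\sqrt{AA'}\alpha^2/\pi^2$ give $\Psi\ge(1-\alpha)S$. The ratio $r:=S_l/S_{l-1}\in[1/2,1]$ thus satisfies $\E\alpha\ge1-r\ge\frac12\log(1/r)$, and therefore
\begin{equation}\label{gate}
G_l(x,x')\le\bigl(S_l(x,x')/S_{l-1}(x,x')\bigr)^{1/(2\pi)},\qquad x\ne x' .
\end{equation}

The next lemma uses the Gaussian conditioning argument known from networks with independent biases, see e.g.\ \cite{ADHLSW19}.

\begin{lemma}\label{lem:ntk}
For $m\to\infty$ we have, in probability, $\ip{H_l(x)}{H_l(x')}/m\to K_l(x,x')$ for $l\ge1$, and
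\[
\ip{\Phi(x)}{\Phi(x')}\to\Theta(x,x'):=\sum_{l=1}^LK_l(x,x')\prod_{k=l+1}^LG_k(x,x') .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:ntk}}
Given the previous layer and the choice of $(\xi,\lambda)$, the pre-activations of a neuron are Gaussian, with a covariance that depends continuously on the normalized Gram matrix of that layer. The first claim thus follows from the law of large numbers and induction. As the limiting pre-activations have no atom at $0$, the fraction of neurons in layer $l$ that are active at both $x$ and $x'$ tends to $G_l(x,x')/2$. This gives $\ip{\delta_L(x)}{\delta_L(x')}\to G_L(x,x')$.

For $l<L$, let $\Pi$ project onto the span of $H_l(x_0),\dots,H_l(x_n)$. The later activations and biases, and hence the vectors $\delta_{l+1}(x)$, depend on $W_{l+1}$ only through $W_{l+1}\Pi$. We may thus replace $W_{l+1}(I-\Pi)$ by $\tilde W(I-\Pi)$ for an independent copy $\tilde W$, which gives
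\[
\zeta_l=\tilde W^\top\delta_{l+1}+\Pi(W_{l+1}-\tilde W)^\top\delta_{l+1} .
\]
The second term is the image of $w$ under an independent matrix of rank at most $n+1$, whose norm is bounded with probability tending to one. It therefore tends to $0$. The first term has conditionally i.i.d.\ Gaussian coordinates that are independent of $\Sigma_l$. Consequently $\ip{\delta_l(x)}{\delta_l(x')}\to\prod_{k\ge l}G_k(x,x')$. It remains to sum over the blocks of $\Phi$, where the biases and $W_1$ contribute $O(1/m)$.
\end{proofof}

Let $\nu$ be the empirical measure of $x_1,\dots,x_n$. We write $s_l:=\iint S_l\,d\nu\,d\nu$, $d_l:=S_l/s_l$, and $\bar d_l(x):=\int d_l(x,x')\,d\nu(x')$. The following lemma is the geometric core of Theorem \ref{thm:deep}.

\begin{lemma}\label{lem:contract}
There is an absolute constant $\e\in(0,1/10)$ with the following property. Call a pair \emph{regular} if $|S_0(x,x')/s_0-1|\le\e$. Assume that $S_0\le3s_0$, that every $x$ forms a regular pair with all $x'$ outside a set of $\nu$-measure $\e$, and that anchors are rejected with probability at most $\e$. Then $K_1(x,x)\ge s_0/2$ and
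\[
\max_{x,x'}S_l(x,x')\le3\cdot0.9^l\,s_0,\qquad l\ge0 .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:contract}}
Let $q:=\sum_k\lambda_k^2\in[1/5,1]$ and $A_q:=(1+q)/2$. At the point $(A_q,A_q,1)$ we have $\cos\alpha=q/(1+q)$, the function $\Psi$ is smooth, and
\[
\partial_S\Psi=1-\alpha/\pi,\qquad\partial_A\Psi=\partial_{A'}\Psi=(\alpha-\sin\alpha)/\pi>0 .
\]
Let $\psi_0,\psi_S,\psi_A$ be the expectations over $q$ of $\Psi,\partial_S\Psi,\partial_A\Psi$ at this point. Since $\partial_A\Psi>0$, we have $\psi_0\le\Psi(1,1,1)=4/3-\sqrt3/\pi<0.8$. Since $\Psi$ is homogeneous of degree one, Euler's identity gives $\psi_0=\psi_S+\E[(1+q)\partial_A\Psi]$. Hence
\[
\varrho:=(\psi_S+\psi_A)/\psi_0<1 .
\]

We show by induction that, for suitable absolute constants $C_2\ge3$ and $C_3\ge1$,
\begin{equation}\label{ind}
|\bar d_l(x)-1|\le C_2\e\ \text{ for all }x,\qquad|d_l(x,x')-1|\le C_3\e\ \text{ for all regular pairs.}
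\end{equation}
We take $\e$ so small that $4C_2\e\le1$ and $C_3^2\e\le1$. For $l=0$, \eqref{ind} follows from the assumptions. Assume that it holds for $l$. The squared distance of $\varphi_l(x)$ from the $\nu$-mean of $\varphi_l$ is $s_l(\bar d_l(x)-1/2)$. This gives $d_l\le2+4C_2\e\le3$, and hence $\int(d_l(x,x')-1)^2\,d\nu(x')\le5\e$ for all $x$. In layer $l+1$ we have
\[
A/s_l-A_q=\sum_k\lambda_k\bigl(d_l(x,\xi_k)-1\bigr)-\sum_{i<k}\lambda_i\lambda_k\bigl(d_l(\xi_i,\xi_k)-1\bigr).
\]
For i.i.d.\ anchors and fixed $\lambda$, this has mean $\bar d_l(x)-1$ and second moment $O(\e)$. Rejection changes expectations of bounded functions by $O(\e)$. As $\Psi$ is bounded on bounded sets, its first-order Taylor expansion at $(A_q,A_q,1)$ has a quadratic remainder on the entire relevant range, uniformly in $q$. Thus \eqref{rec} yields
\[
\frac{S_{l+1}(x,x')}{s_l}=\psi_0+\psi_S\bigl(d_l(x,x')-1\bigr)+\psi_A\bigl(\bar d_l(x)+\bar d_l(x')-2\bigr)+O\bigl((d_l(x,x')-1)^2+\e\bigr),
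\]
with constants independent of $C_2$ and $C_3$. Integrating over both variables gives $s_{l+1}/s_l=\psi_0+O(\e)\le0.9$. Integrating over $x'$ only and dividing, we obtain
\[
|\bar d_{l+1}(x)-1|\le\varrho\,C_2\e+C_1\e
\]
with an absolute constant $C_1$. For regular pairs we similarly get $|d_{l+1}(x,x')-1|\le\varrho\,C_3\e+C_1(C_2+1)\e$. The induction thus closes if $C_2\ge C_1/(1-\varrho)$ and $C_3\ge C_1(C_2+1)/(1-\varrho)$.

We have shown $S_l\le3s_l\le3\cdot0.9^ls_0$. Finally, $K_1(x,x)=\E A=s_0(\E A_q+O(\e))\ge s_0/2$, because $A_q\ge3/5$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:deep}}
Let $x_0\sim P_X$ be independent of $D$. For $i\ne j$ we have $\nm{x_i-x_j}^2=2-2\ip{x_i}{x_j}$ and $\E[\ip{x_i}{x_j}^2\mid x_i]=1/d$. Moreover $d\,s_0\to2$, and anchors are only rejected if $\nm{\xi_1-\xi_2}<1$. For large $d$, Chebyshev's and Hoeffding's inequalities thus show that the assumptions of Lemma \ref{lem:contract} hold with probability tending to one. For $d\ge4$ we also have $\nm{x_i-x_j}\ge1/n$ for all $i\ne j$ with probability tending to one. We fix such points.

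By convexity, $K_l(x,x)=\E A\le\max S_{l-1}$, and hence $0\le K_l\le C\cdot0.9^l$. This gives $c\le\Theta(x,x)\le C$. For $x\ne x'$ and $l\le L/10$, Inequality \eqref{gate} and $S_l\ge2^{-l}S_0$ yield
\[
\prod_{k>l}G_k(x,x')\le\bigl(S_L/S_l\bigr)^{1/(2\pi)}\le\bigl(Cn^2(0.9\cdot2^{1/10})^L\bigr)^{1/(2\pi)},
\]
where $0.9\cdot2^{1/10}<1$. The terms of $\Theta$ with $l>L/10$ sum to at most $C\cdot0.9^{L/10}$. For large $C_0$ and $n$ we therefore have
\[
0\le\Theta(x,x')\le n^{-2}\ \text{ for }x\ne x',\qquad K_L(x,x)\le n^{-2} .
\]

Now keep $n$ and $L$ fixed and let $m\to\infty$. Since $\varsigma>0$, we have $\pi_D(x,t)=0$ for small $t$. Lemma \ref{lem:stable} thus gives $\Delta_R(x,x)\to0$ in probability for every fixed $R$. Let $h:=\eta m\le1$ and $e_t:=(g_t(x_j)-y_j)_{j=1}^n$. As long as the iterates satisfy $\nm{\vt}\le R$, Equation \eqref{chain} and Lemma \ref{lem:ntk} give
\[
g_{t+1}(x_i)-g_t(x_i)=-\frac{2h}n\sum_{j=1}^n\bigl(\Theta(x_i,x_j)+o(1)\bigr)e_{t,j},\qquad i=0,\dots,n,
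\]
where $o(1)$ is uniform in $t$ and $h$. For large $n$ this implies $\nm{e_{t+1}}\le(1-ch/n)\nm{e_t}$, and hence $\frac hn\sum_t\nm{e_t}\le C\nm{e_0}$. The path of $\vt_t$ therefore has length at most $C^L\sqrt n\,\nm{e_0}$. As $\E\nm{e_0}\le C\sqrt n$, the path stays in the ball with probability arbitrarily close to one if $R$ is large.

For $i=0$ we now obtain $\sup_t|g_t(x_0)-g_0(x_0)|\le(Cn^{-3/2}+o(1))\nm{e_0}$, while $g_0(x_0)$ is asymptotically normal with mean $0$ and variance $2K_L(x_0,x_0)$. Consequently,
\[
\limsup_{m\to\infty}\ \E\Bigl[\,\sup_{h\le1}\sup_{t\ge0}\min\{1,|g_t(x_0)|\}\Bigm|D,x_0\Bigr]\le C/n .
\]
Integrating over $(D,x_0)$ and using the reverse Fatou lemma, we find the numbers $m^*(n)$. Finally, every selected iterate, clipped or not, then tends to $0$ in $P_X$-measure. It thus cannot converge in $L_2(P_X)$ to a nonzero regression function.
\end{proofof}

\appendix
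\section{Appendix: Some auxiliary results}

\begin{lemma}\label{lem:weights}
Let $a\in\R^k$ have one of the three weight distributions, and let $u$ be a unit vector. Then $a$ is symmetric, $\E aa^\top=\frac\varrho kI$ with $\varrho\in[1,2]$, and the following statements hold:
\begin{enumerate}
\item The sub-Gaussian norm of $\sqrt k\ip au$ is at most $C$, and $\Prob(\sqrt k|\ip au|\le\tau)\le C\sqrt\tau$.
\item A matrix with $k'$ independent rows of this kind has norm at most $C(1+\sqrt{k'/k})$ with probability at least $1-2e^{-k'}$.
\item If $X\subset\R^d$ is compact and $H:X\to\R^k$ is bounded by $\Lambda\sqrt k$ and $\Lambda\sqrt k$-Lipschitz, then $\sup_X|\ip aH|$ has sub-Gaussian norm at most $C_X\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:weights}}
The sub-Gaussian bound for the sphere is \cite[Theorem 3.4.6]{Ve18}, and the other two cases are immediate. For \textbf{He} and \textbf{sphere}, the probability in \emph{i)} is at most $C\tau$. For \textbf{ball} we distinguish whether or not the radius is below $\sqrt\tau$. Part \emph{ii)} follows from \cite[Theorem 4.6.1]{Ve18}, and part \emph{iii)} from Dudley's inequality \cite[Theorem 8.1.6]{Ve18}.
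\end{proofof}

\begin{lemma}\label{lem:simplex}
Let $u_1,\dots,u_N$ with $N\le5$ be vectors that are not all zero, let $\lambda$ be uniform on the simplex, and put $u:=\sum_k\lambda_ku_k$. Then we have
\[
\Prob\bigl(\nm u\le s\max_k\nm{u_k}\bigr)\le32s\ \text{ for all }s>0,\qquad\E\nm{u-\E u}^2\ge c\max_{i,k}\nm{u_i-u_k}^2 .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:simplex}}
We may assume $s\le1/2$ and $\nm{u_1}=\max_k\nm{u_k}=1$. Write $\lambda_k=E_k/\sum_iE_i$ with independent standard exponential variables, and put $Y:=\sum_{k>1}E_k\ip{u_k}{u_1}$ and $Z:=\sum_{k>1}E_k$. The event implies $|E_1+Y|\le s(E_1+Z)$. Since $|Y|\le Z$, this forces $E_1\le3Z$ and hence $|E_1+Y|\le4sZ$. The probability of the latter is at most $8s\,\E Z\le32s$. The second claim follows from $\E\nm{u-\E u}^2=\frac1{N(N+1)}\sum_k\nm{u_k-\E u}^2$.
\end{proofof}

\begin{lemma}\label{lem:dense}
Assume that the support $X$ of $P_X$ is compact and not a single point. Let $a\in\R^d$ be a weight vector, $\lambda$ be uniform on the simplex in $\R^5$, and $\xi\sim P_X^5$, all independent. Let $\Omega:=\{\xi:\diam\{\xi_1,\dots,\xi_5\}>\frac12\diam X\}$. Then the functions
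\begin{equation}\label{fpsi}
f_\psi(x):=\E\,\psi(a,\lambda,\xi)\,\bigl|\bigl\langle a,x-\textstyle\sum_k\lambda_k\xi_k\bigr\rangle\bigr|_+ ,
\end{equation}
where $\psi$ is bounded, measurable, and zero for $\xi\notin\Omega$, are dense in $L_2(P_X)$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:dense}}
Let $e\in L_2(P_X)$ be orthogonal to all $f_\psi$. By continuity and homogeneity, we have $\int e(x)\relu{\ip a{x-z}}\,dP_X=0$ for all $a\in\R^d$ and all $z$ in the support of $\sum_k\lambda_k\xi_k$ given $\xi\in\Omega$. This support contains every segment between two points of $X$, since $\xi_3$ and $\xi_4$ can ensure $\xi\in\Omega$ while having arbitrarily small weights.

Fix $a$, and let $[t_-,t_+]$ be the smallest interval containing $\ip aX$. Then $\phi_a(t):=\int e(x)\relu{\ip ax-t}\,dP_X$ vanishes for $t\ge t_-$. Applying this to $-a$ as well shows $\int e(x)(\ip ax-t)\,dP_X=0$ on $[t_-,t_+]$. Since $t_-<t_+$ for some $a$, we conclude $\int e\,dP_X=0$. Hence every $\phi_a$ is constant on $(-\infty,t_-]$, and so it vanishes identically. Its second distributional derivative is the image of $e\,dP_X$ under $\ip a\cdot$. The Fourier transform of $e\,dP_X$ therefore vanishes, and $e=0$.
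\end{proofof}

\begin{thebibliography}{99}\small
\bibitem{ALS19} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. In \emph{ICML}, 2019.
\bibitem{ADHLSW19} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang. On exact computation with an infinitely wide neural net. In \emph{NeurIPS}, 2019.
\bibitem{BHLM19} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{CG19} Y.~Cao and Q.~Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. In \emph{NeurIPS}, 2019.
\bibitem{CCZG21} Z.~Chen, Y.~Cao, D.~Zou, and Q.~Gu. How much over-parameterization is sufficient to learn deep ReLU networks? In \emph{ICLR}, 2021.
\bibitem{CS09} Y.~Cho and L.~Saul. Kernel methods for deep learning. In \emph{NeurIPS}, 2009.
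\bibitem{Da17} A.~Daniely. SGD learns the conjugate kernel class of the network. In \emph{NeurIPS}, 2017.
\bibitem{DK24} S.~Drews and M.~Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. \emph{Ann. Inst. Statist. Math.}, 76, 2024.
\bibitem{FL93} A.~Farag\'o and G.~Lugosi. Strong universal consistency of neural network classifiers. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{GKKW02} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HHLS23} M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In \emph{NeurIPS}, 2023.
\bibitem{He15} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In \emph{ICCV}, 2015.
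\bibitem{HS22} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.
\bibitem{JLT21} Z.~Ji, J.~Li, and M.~Telgarsky. Early-stopped neural networks are consistent. In \emph{NeurIPS}, 2021.
\bibitem{KB15} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.
\bibitem{LS19} K.~Luther and H.~S.~Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.
\bibitem{PBK25} J.~Park, P.~Bloebaum, and S.~Kasiviswanathan. Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization. arXiv:2505.11621, 2025.
\bibitem{PLRSG16} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NeurIPS}, 2016.
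\bibitem{RBU23} A.~Radhakrishnan, M.~Belkin, and C.~Uhler. Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126, 2022.
\bibitem{RKK18} S.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
\bibitem{St19} I.~Steinwart. A sober look at neural network initializations. arXiv:1903.11482, 2019.
\bibitem{Ve18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{YPRSS19} G.~Yang, J.~Pennington, V.~Rao, J.~Sohl-Dickstein, and S.~Schoenholz. A mean field theory of batch normalization. In \emph{ICLR}, 2019.
\bibitem{ZRSKK18} M.~Zaheer, S.~Reddi, D.~Sachan, S.~Kale, and S.~Kumar. Adaptive methods for nonconvex optimization. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\end{document}
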